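# Flow Network Models with Bounded Lookahead: How Far Ahead an Optimal Multiprocessor Scheduler Must See

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the preemptive scheduling of independent jobs with release times and hard deadlines on $M$ identical processors, with migration allowed. For $M\ge2$, no online scheduler succeeds on every feasible job set. The classical optimal method solves a flow problem over the entire future, or over a hyper-period for periodic tasks. We determine how much of the future is needed. If relative deadlines are at most $D$ and time is continuous, an optimal scheduler exists if and only if jobs are revealed at least $(M-1)D$ time units before their release. For integer parameters with $M\ge2$ and $D\ge7$, we determine the required lookahead within an absolute constant factor. The scheduler attaining these bounds takes polynomial time for fixed $M$. A second scheduler, for integer parameters, uses lookahead $O(D\log(MD))$ and takes polynomial time even when $M$ is part of the input. Consequently, every feasible system of constrained-deadline periodic tasks with integer parameters and arbitrary offsets can be scheduled in pseudo-polynomial time per decision, independently of its hyper-period.

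## 1 Introduction

On one processor, Earliest-Deadline-First (EDF) meets all deadlines whenever this is possible, without knowing future jobs (Dertouzos, 1974). On two or more processors, no scheduler has this property (Dertouzos & Mok, 1989; Hong & Leung, 1992). If the whole future is known, a maximum flow gives a feasible schedule whenever one exists (Horn, 1974). For periodic tasks, the corresponding formulation covers a hyper-period (Lawler & Martel, 1981), which may be exponentially long even when all periods are small.

Cho and Easwaran (2018) proposed to use the flow network online. At each scheduling event, they build it only up to the latest deadline of the active jobs. Their method is optimal for implicit-deadline periodic tasks, because the fluid schedule tells them how much capacity to reserve for later jobs. A general feasible workload offers no such reservation. This study shows that a short network is nevertheless sufficient for every feasible workload with bounded relative deadlines, and determines how short it can be.

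### 1.1 Motivational examples

A job $j$ has release time $r_j$, execution time $c_j$ and deadline $d_j$, with $d_j-r_j\le D$. A job set is *feasible* if some schedule meets all its deadlines.

**Definition 1 (Lookahead and optimality).** A scheduler has *lookahead* $L$ if what it executes at time $t$ depends only on the jobs with $r_j\le t+L$. It is *optimal* if it meets all deadlines of every feasible job set with relative deadlines at most $D$.

The first example, in Table 1, stretches the classical impossibility argument for two processors by a blocked interval of length $F$.

**Table 1.** Two job sets with a common beginning

| Present in | Number of jobs | $r_j$ | $c_j$ | $d_j$ |
|---|---|---|---|---|
| both | 2 | $0$ | $1$ | $F+3$ |
| both | 1 | $0$ | $3$ | $F+6$ |
| both | 2 | $1$ | $F$ | $F+1$ |
| first only | 2 | $F+1$ | $2$ | $F+3$ |
| second only | 2 | $F+3$ | $3$ | $F+6$ |

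Both sets are feasible. During $[0,1)$, the first requires both unit jobs to run, whereas the second requires the job of length 3 to run. Thus lookahead $F=D-6$ is insufficient.

One might expect such dependencies to travel arbitrarily far through overlapping jobs. With processor affinities, they do. Pin to each of two processors a unit job with interval $[k,k+2)$ for every $0\le k<n$. Add an unpinned unit job with interval $[0,1)$. Finally, pin a unit job with interval $[n,n+1)$ to one of the processors. The unpinned job must use the other processor. Hence no finite lookahead suffices, although $D=2$.

We show that this cannot happen under global scheduling. Two chains of dependencies must compete for the same processors, and this forces each to involve more jobs as it advances.

### 1.2 Contribution

All results concern independent jobs with free preemption and migration. Logarithms are to base 2 unless written $\ln$.

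(1) On the continuous-time model, an optimal scheduler for $M$ identical processors exists **if and only if $L\ge(M-1)D$** (Theorems 1 and 4). The existence of an optimal uniprocessor scheduler and the multiprocessor impossibility are the case $L=0$. The sufficiency extends to processors of different speeds (Corollary 2).

(2) On the discrete-time model, let $\mu=\min\{M,D\}$, $\nu=\max\{M,D\}$ and

$$\Lambda=\min\left\{\mu,\ \frac{\log\nu}{\log(1+\log\nu/\log\mu)}\right\}.$$

For $M\ge2$ and $D\ge7$, the least sufficient lookahead is $\Theta(D\Lambda)$, with absolute constants (Theorems 2 and 5). The factor $\Lambda$ is symmetric in $M$ and $D$. It is $\Theta(\log D)$ when they are polynomially related, and $\Theta(\mu)$ when $\nu\ge\mu^\mu$.

(3) The scheduler behind these bounds, *fn-LA*, takes polynomial time for fixed $M$. On the discrete-time model, a second scheduler, *fn-BAL*, takes polynomial time for all $M$ with lookahead $O(D\log(MD))$ (Theorem 3). It removes the hyper-period from the optimal scheduling of constrained-deadline periodic tasks (Corollary 1).

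**Table 2.** Comparison

| Algorithm | Feasible workloads covered | Interval examined |
|---|---|---|
| EDF | all job sets, $M=1$ | no lookahead |
| Horn (1974) | all finite job sets | entire future |
| Lawler & Martel (1981) | periodic tasks | hyper-period |
| Cho & Easwaran (2018) | implicit-deadline periodic tasks | at most $D$ |
| fn-LA, continuous time | all job sets | $(M-1)D$, best possible |
| fn-LA, discrete time | all job sets | $O(D\Lambda)$, best possible order |
| fn-BAL, discrete time | all job sets | $O(D\log(MD))$ |

Section 2 presents the algorithms and proves their optimality. Section 3 proves the lower bounds. Section 4 discusses extensions and limitations, Section 5 reviews related work, and Section 6 concludes.

## 2 Scheduling Algorithms

### 2.1 System model

We assume $M\ge2$. A job uses at most one processor at a time, and finitely many jobs are released in any bounded interval. On the *continuous-time model*, parameters and switching times are real. On the *discrete-time model*, they are integers.

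Job $j$ is *alive* at $s$ if $r_j\le s<d_j$. For a job set $A$, we write $A(s)$ for its members alive at $s$. For a vector $x$ indexed by jobs, $x(A)=\sum_{j\in A}x_j$. The unit vector of job $j$ is $\mathbf 1_j$.

It suffices to prove optimality for finite job sets. Indeed, deleting the jobs released after $d_j+L$ preserves feasibility and does not change the execution of $j$.

Release times and deadlines are called *boundaries*. Our schedulers are invoked at each boundary, which we rename time 0. Jobs alive at that time are *active*. If there are none, the processors idle. We reset the release times of active jobs to 0 and let $c_j\ge0$ denote remaining execution time. The set $J$ consists of the active jobs and all future jobs, including those not yet revealed. We maintain the invariant that $J$ is feasible.

Define

$$T_0=0,\qquad T_{i+1}=\max\{d_j: r_j\le T_i\}.$$

This sequence is nondecreasing, and $T_i\le iD$. The interval $[0,T_1)$ is the span of the *active job area* of Cho and Easwaran. By definition, a job with deadline after $T_i$, where $i\ge1$, is released after $T_{i-1}$.

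### 2.2 Flow network model

Fix a horizon $T\ge T_1$, and let $J_T=\{j\in J:r_j<T\}$ and $n=|J_T|$. The boundaries divide $[0,T)$ into *windows* $W_1,W_2,\dots$ of lengths $l_1,l_2,\dots$. A *plan* gives an amount $Y_{j,k}\ge0$ to each job $j$ alive in $W_k$, and zero to other jobs, subject to

$$\sum_kY_{j,k}\le c_j,\qquad \sum_jY_{j,k}\le Ml_k,\qquad Y_{j,k}\le l_k .$$

Plans are the flows in Horn's network, whose edges lead from a source to jobs, from jobs to windows, and from windows to a sink. The wrap-around rule of McNaughton (1959) turns any plan into a schedule, with integer switching times if the data and the plan are integral. We identify a plan with this schedule.

Let $\bar z_j=\min\{c_j,l_1\}$ for active jobs and $\bar z_j=0$ for the others.

**Definition 2 (Commitment).** A *commitment* is a vector $z$ with $0\le z\le\bar z$ and $z(J)\le Ml_1$. A plan *respects* $z$ if $Y_{j,1}\ge z_j$ for all $j$. The commitment is *safe* if some feasible schedule of $J$ respects it. It is *full* if $z=\bar z$ or $z(J)=Ml_1$.

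A schedule that respects a full commitment executes exactly that commitment in $W_1$. Therefore, **a scheduler that always executes a safe and full commitment is optimal**.

For a set $\Gamma\subseteq J_T$ containing all active jobs, let $\operatorname{val}_z(\Gamma)$ be the largest total amount given to $\Gamma$ by a plan respecting $z$. Define

$$\operatorname{cap}_z(A,T)=\min\{\bar z(A),\,Ml_1-z(J\setminus A)\}+\int_{l_1}^{T}\min\{M,|A(s)|\}\,ds .$$

Give the edge from $j$ to $W_1$ capacity $\bar z_j$, which excludes no plan, and subtract the committed flow from the capacities. The max-flow min-cut theorem then gives

$$\operatorname{val}_z(\Gamma)=\min_{A\subseteq\Gamma}\{c(\Gamma\setminus A)+\operatorname{cap}_z(A,T)\}.\tag{1}$$

Taking $\Gamma=J$ and a horizon beyond all deadlines shows that

$$z\text{ is safe}\iff c(A)\le\operatorname{cap}_z(A,\infty)\text{ for all }A\subseteq J.\tag{2}$$

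**Lemma 1 (Tight set).** *Suppose that, for all small $\varepsilon>0$, the vector $z+\varepsilon\mathbf 1_j$ is a commitment and $\operatorname{val}_{z+\varepsilon\mathbf 1_j}(\Gamma)<\operatorname{val}_z(\Gamma)$. Then there is a set $A\subseteq\Gamma\setminus\{j\}$ such that every plan respecting $z$ and attaining $\operatorname{val}_z(\Gamma)$*

- *(a) completes all jobs of $\Gamma\setminus A$;*
- *(b) fills $W_1$, and gives each job outside $A$ exactly its commitment there;*
- *(c) runs $\min\{M,|A(s)|\}$ jobs of $A$ at every time $s\in[l_1,T)$.*

*Proof.* Some fixed $A$ attains the minimum in (1) at $z+\varepsilon\mathbf 1_j$ for arbitrarily small $\varepsilon$. By continuity, it also attains the minimum at $z$. Its capacity decreases when $z_j$ is raised. Hence $j\notin A$, and the first summand of $\operatorname{cap}_z(A,T)$ equals $Ml_1-z(J\setminus A)$.

A plan respecting $z$ gives at most $c(\Gamma\setminus A)$ to $\Gamma\setminus A$. It gives $A$ at most $Ml_1-z(J\setminus A)$ in $W_1$, and at most $\min\{M,|A(s)|\}$ processors afterwards. If it attains (1), all these bounds are equalities. ∎

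### 2.3 fn-LA

The scheduler cannot evaluate (2), because it does not know $J$. We replace the unknown future by a finite family of tests.

**Definition 3 (Lossless commitment).** A *test set* has the form

$$\Gamma=\{j\in J_T:d_j\le\theta\}\cup N,\qquad \theta\ge T,\quad N\subseteq J_T,\quad |N|\le M-1 .$$

A commitment $z$ is *lossless* if $\operatorname{val}_z(\Gamma)=\operatorname{val}_0(\Gamma)$ for every test set $\Gamma$.

There are at most $(n+1)^M$ test sets. Each contains the test set $\Gamma_0=\{j\in J_T:d_j\le T\}$, which contains all active jobs. Since $J$ is feasible, $\operatorname{val}_0(\Gamma_0)=c(\Gamma_0)$.

**Lemma 2.** *A lossless commitment is safe.*

*Proof.* Take $A\subseteq J$, and put $A'=A\cap J_T$ and $A''=A\setminus J_T$. Let $\theta\ge T$ be the least time such that at most $M-1$ jobs of $A'$ have deadlines after $\theta$. Then $\Gamma=\{j\in J_T:d_j\le\theta\}\cup A'$ is a test set. Let $B\subseteq\Gamma$ attain the minimum in (1) for the zero commitment. Losslessness gives

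$$\operatorname{cap}_z(A',T)-c(A')\ \ge\ \operatorname{cap}_0(B,T)-c(B).$$

For $T\le s<\theta$ we have $|A(s)|\ge M$. For $s\ge\theta$ we have $B(s)\subseteq A'(s)$. Thus $\min\{M,|A(s)|\}\ge\min\{M,|(B\cup A'')(s)|\}$ for all $s\ge T$. No job of $A''$ is alive before $T$, so

$$\operatorname{cap}_z(A,\infty)-c(A)\ \ge\ \operatorname{cap}_0(B\cup A'',\infty)-c(B\cup A'').$$

The right side is nonnegative because $J$ is feasible. Now apply (2). ∎

**Algorithm 1: fn-LA (flow network with lookahead), horizon $T$**

1. Set $z=0$.
2. For each active job $j$, in any order:
   - set $x=\min\{\bar z_j,\,Ml_1-z(J)\}$;
   - let $\delta$ be the maximum of $\operatorname{val}_0(\Gamma)-\operatorname{val}_{z+x\mathbf 1_j}(\Gamma)$ over all test sets;
   - set $z_j=x-\delta$.
3. Execute $z$ in $W_1$.

By (1), $\operatorname{val}_{z+\varepsilon\mathbf 1_j}(\Gamma)$ has the form $\min\{\alpha,\beta-\varepsilon\}$ for $0\le\varepsilon\le x$. Step 2 therefore raises $z_j$ to the largest value that keeps $z$ a lossless commitment. Lowering coordinates preserves losslessness, so no coordinate of the final $z$ can be raised without loss. On the discrete-time model with integer $T$, the vector $z$ is integral.

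It remains to show that $z$ is full. We first describe what a failure would imply.

**Definition 4 (Crossing pair).** A *crossing pair* consists of plans $Y^1,Y^2$, test sets $\Gamma_1,\Gamma_2$ and sets $A_i\subseteq\Gamma_i$ with the following properties, where $U=A_1\setminus A_2$ and $V=A_2\setminus A_1$.

- (C1) $Y^i$ completes all jobs of $\Gamma_0$ and of $\Gamma_i\setminus A_i$.
- (C2) At every time $s\in[l_1,T)$, $Y^i$ runs $\min\{M,|A_i(s)|\}$ jobs of $A_i$.
- (C3) In $W_1$, the set $U$ receives strictly more from $Y^1$ than from $Y^2$, and $V$ receives strictly more from $Y^2$ than from $Y^1$.

**Lemma 3.** *If the commitment computed by fn-LA is not full, a crossing pair exists. On the discrete-time model with integer $T$, its plans can be chosen integral.*

*Proof.* Call a plan *good for* a test set $\Gamma$ if it respects $z$, completes $\Gamma_0$ and attains $\operatorname{val}_0(\Gamma)$.

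Suppose a commitment $z'\ge z$ preserves the values of both $\Gamma_0$ and $\Gamma$. Then some good plan respects $z'$. To see this, subtract $z'$ from the network, take a maximum flow for $\Gamma_0$, and augment it to a maximum flow for $\Gamma$. Augmenting paths do not reduce flows on source edges. In particular, good plans exist.

Let $O(\Gamma)$ be the set of jobs $j$ for which some good plan has $Y_{j,1}>z_j$. This set is nonempty. Indeed, suppose a good plan executes exactly $z$ in $W_1$. As $z$ is not full, $W_1$ has spare capacity and some active job has $z_j<\bar z_j$. A little of that job's later work can be moved into $W_1$.

No job belongs to every $O(\Gamma)$, since its commitment could then be raised without loss. These nonempty sets therefore do not form a chain. Choose

$$a\in O(\Gamma_1)\setminus O(\Gamma_2),\qquad b\in O(\Gamma_2)\setminus O(\Gamma_1),$$

and choose $Y^i$ good for $\Gamma_i$, with $Y^1_{a,1}>z_a$ and $Y^2_{b,1}>z_b$. With integer data, the good plans form a face of an integral flow polytope, so $Y^1$ and $Y^2$ can be taken integral.

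For small $\varepsilon>0$, the vector $z+\varepsilon\mathbf 1_b$ is a commitment. Since $b\notin O(\Gamma_1)$, it lowers the value of $\Gamma_1$ or of $\Gamma_0$. By monotonicity, one of these two sets serves for all small $\varepsilon$. If it is $\Gamma_0$, replace $\Gamma_1$ by $\Gamma_0$, for which $Y^1$ is also good.

Lemma 1 gives $A_1\subseteq\Gamma_1\setminus\{b\}$ satisfying (C1) and (C2). By Lemma 1(b), $a\in A_1$. Construct $A_2$ symmetrically, so that $a\in U$ and $b\in V$. In $W_1$, each job of $U$ receives exactly its commitment from $Y^2$ and at least its commitment from $Y^1$, with strict inequality for $a$. The same argument applies to $V$, which proves (C3). ∎

### 2.4 Optimality of fn-LA on the continuous-time model

Fix a crossing pair. Let $e_j(s)$ be the work done on $j$ by time $s$ in $Y^1$ minus that in $Y^2$, and write $e(B,s)=\sum_{j\in B}e_j(s)$. By (C1), for $s\le T$,

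$$e_j(s)=0\quad\text{if $j$ is not alive at }s.\tag{3}$$

Call $s\in[l_1,T)$ a *$U$-instant* if some job of $U$ runs at $s$ in $Y^2$ but not in $Y^1$. After $l_1$, these are the only times at which any $e_j$ with $j\in U$ decreases. Put

$$\Omega(s)=\min\{e(U,s),\,-e(V,s)\}.$$

Every statement below has a symmetric version, obtained by exchanging the two plans, exchanging $U$ with $V$, and replacing $e$ by $-e$.

**Lemma 4.**

- *(a) At a $U$-instant $s$, we have $|V(s)|<M$, and both $e(U,\cdot)$ and $-e(V,\cdot)$ increase at rate at least $|V(s)|$.*
- *(b) $\Omega$ is positive and nondecreasing on $[l_1,T]$.*
- *(c) For $N\subseteq U$, the rate of change of $e(U\setminus N,\cdot)$ is at least $|V(s)|-|N(s)|$ at a $U$-instant $s$. It is nonnegative at all other times in $[l_1,T)$.*

*Proof.* Consider a job of $U$ that runs at $s$ only in $Y^2$. It belongs to $A_1$ and waits in $Y^1$. By (C2), $Y^1$ runs $M$ jobs of $A_1$, and hence none of $V$. The same job lies outside $A_2$ and runs in $Y^2$. By (C2), $|A_2(s)|<M$ and $Y^2$ runs all of $A_2(s)$, including $V(s)$. So $-e(V,\cdot)$ increases at rate $|V(s)|$.

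Let $x=|(A_1\cap A_2)(s)|$. Then $Y^1$ runs at least $M-x$ jobs of $U$, whereas $Y^2$ runs at most $M-x-|V(s)|$. This proves (a).

Part (b) follows from (a), its symmetric version and (C3). Part (c) holds because $e(N,\cdot)$ increases at rate at most $|N(s)|$. ∎

**Theorem 1.** *With horizon $T=T_{M-1}\le(M-1)D$, fn-LA is optimal on both time models. For fixed $M$, it uses $O(n^{M+4})$ arithmetic operations per boundary.*

*Proof.* By Lemmas 2 and 3, it suffices to exclude a crossing pair. Suppose one exists, and consider the statements

$$\mathcal P(i):\qquad |U(s)|\ge i+1\ \text{ and }\ |V(s)|\ge i+1\quad\text{for all }s\in[T_i,T].$$

*Basis.* $\mathcal P(0)$ follows from (C3) for $s<l_1$, and from (3) and Lemma 4(b) for $s\ge l_1$.

*Induction step.* Assume $\mathcal P(i-1)$, where $1\le i\le M-1$. Let $N\subseteq U$ consist of at most $i$ jobs, all with deadlines after $T_i$. We claim that

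$$e(U\setminus N,s)>0\quad\text{for all }s\in[l_1,T].\tag{4}$$

The jobs of $N$ are released after $T_{i-1}$. They are therefore not active, and (4) holds at $l_1$ by (C3). Whenever $N(s)\ne\emptyset$, we have $s>T_{i-1}$, and hence $|V(s)|\ge i\ge|N(s)|$. By Lemma 4(c), $e(U\setminus N,\cdot)$ never decreases. This proves (4).

If $|U(s)|\le i$ for some $s\in[T_i,T]$, then (4) with $N=U(s)$ contradicts (3). The same holds for $V$, so $\mathcal P(i)$ follows.

*The horizon.* By symmetry, assume that the threshold $\theta$ of $\Gamma_1$ is at most that of $\Gamma_2$. Then $N=U\setminus\Gamma_2\subseteq\Gamma_1\setminus\Gamma_2$ has at most $M-1$ jobs, all with deadlines after $T=T_{M-1}$. By (4) with $i=M-1$, we have $e(U\cap\Gamma_2,T)>0$. However, $U\cap\Gamma_2\subseteq\Gamma_2\setminus A_2$, and $Y^2$ completes these jobs by (C1). Thus $e(U\cap\Gamma_2,T)\le0$, a contradiction.

Finally, the algorithm solves $O(n^{M+1})$ maximum flow problems on $O(n)$ nodes, each in $O(n^3)$ operations. ∎

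For $M=2$, the horizon is exactly the span of the active job area. Each additional processor requires one more application of the map $T_i\mapsto T_{i+1}$.

### 2.5 Optimality of fn-LA on the discrete-time model

With integer parameters, a much shorter horizon may suffice. Let $T=hD$ for an integer $h\ge4$, and suppose that an integral crossing pair exists. At integer times $s\in[l_1,T]$,

$$1\le\Omega(s)\le MD.\tag{5}$$

The upper bound follows from (3), because all work done before $s$ on jobs alive at $s$ lies in the preceding $D$ time units.

We measure the pair by its *width* and its *height*:

$$w_i=\min_{iD\le s<(i+1)D}\min\{|U(s)|,|V(s)|\},\qquad E(s)=\max_{j\in U}e_j(s)+\max_{j\in V}(-e_j(s)).$$

Write $E_i=E(iD)$. The next lemma shows that both quantities grow, and that slow growth of either forces fast growth of $\Omega$.

**Lemma 5.** *For $1\le i\le h-2$, we have $1\le w_i\le M$ and $1\le E_i\le2D$. If $(\kappa_i)$ is either of these integer sequences, then for $2\le i\le h-2$,*

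$$\kappa_i>\kappa_{i-1}\qquad\text{and}\qquad\Omega((i+1)D)\ge\frac{\kappa_i}{\kappa_i-\kappa_{i-1}}\,\Omega((i-1)D).\tag{6}$$

*Proof.* Positivity follows from (3) and (5). Also $E_i\le2D$, since $|e_j|\le D$.

*Width.* Let $2\le i\le h-1$, and let $s^*$ attain $w_i$. By symmetry, assume that $N=U(s^*)$ has $w_i$ jobs. They are released after $s^*-D\ge l_1$. Hence, during $[s^*-D,s^*)$, the quantity $e(U\setminus N,\cdot)$ falls from at least $\Omega(s^*-D)$ to zero.

On this interval, $|V(s)|\ge w:=\min\{w_{i-1},w_i\}$. By Lemma 4(c), the fall occurs only at $U$-instants, at rate at most $w_i-w$. Therefore $w_i>w=w_{i-1}$, and the $U$-instants have total length at least $\Omega(s^*-D)/(w_i-w_{i-1})$. During them, $\Omega$ increases at rate at least $w_{i-1}$. This gives (6). The existence of a $U$-instant also gives $w_{i-1}<M$, by Lemma 4(a).

*Height.* Suppose that $j\in U$ and $j'\in V$ are both alive at a time in $[l_1,T)$. By (C2), if $Y^1$ runs $j'$ then it runs $j$, and if $Y^2$ runs $j$ then it runs $j'$. Thus $e_j-e_{j'}$ does not decrease while both are alive. The two jobs attaining $E(s)$ are alive by (3) and (5), so $E$ is nondecreasing on the integer times in $[l_1,T]$.

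Take the two jobs attaining $E_{i-1}$. Both have deadlines at most $iD$. At the earlier deadline, one of them has difference zero. By symmetry, assume that the other is $j\in U$. Its difference is then at least $E_{i-1}$, and it must return to zero by time $iD$.

Consequently, for each $x=1,\dots,E_{i-1}$, there is a unit slot $[s,s+1)$ within $[(i-1)D,iD)$ in which $e_j$ falls from $x$ to $x-1$. These slots are distinct and consist of $U$-instants. At the start of such a slot,

$$1\le\max_{j'\in V}(-e_{j'}(s))\le E_i-x .$$

In particular, $E_i>E_{i-1}$. Moreover, $|V(s)|\ge\Omega(s)/(E_i-x)$. By Lemma 4(a), this slot multiplies $\Omega$ by at least $(E_i-x+1)/(E_i-x)$. The product over $x$ is $E_i/(E_i-E_{i-1})$, which gives (6). ∎

**Theorem 2.** *There is an absolute constant $C$ such that, for $M,D\ge2$, fn-LA with horizon $\lceil C\Lambda\rceil D$ is optimal on the discrete-time model.*

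*Proof.* Suppose an integral crossing pair exists for $T=hD$, and put $p=h-3$. Use $\kappa=w$ if $M\le D$, and $\kappa=E$ otherwise. Then $1\le\kappa_1<\dots<\kappa_{h-2}\le2\mu$, so $p\le2\mu$.

For $2\le i\le h-2$, let $x_i=\ln(\kappa_i/\kappa_{i-1})$. Then $\sum_i x_i\le\ln(2\mu)$, and

$$\frac{\kappa_i}{\kappa_i-\kappa_{i-1}}=\frac1{1-\exp(-x_i)}\ge\frac1{x_i}.$$

Multiply the inequalities (6). By (5) and the inequality of arithmetic and geometric means,

$$\left(\frac{p}{\ln(2\mu)}\right)^{p}\le\prod_i\frac1{x_i}\le(MD)^2\le\nu^4 .$$

With $y=p/\ln(2\mu)$ and $\rho=\log\nu/\log\mu\ge1$, this gives $y\log y\le6\rho$. Hence $y=O(\rho/\log(1+\rho))$, so $p=O(\log\nu/\log(1+\rho))$.

Together with $p\le2\mu$ and $\Lambda\ge1$, this yields $h=O(\Lambda)$. For a sufficiently large $C$ there is thus no integral crossing pair, and Lemmas 2 and 3 complete the proof. ∎

### 2.6 fn-BAL: polynomial time for any number of processors

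We remain on the discrete-time model and replace the test sets by a convex objective. Set

$$h=\lceil4\log(2MD)\rceil,\qquad T=hD .$$

Cut the windows additionally at $D,2D,\dots,T$, and continue them beyond $T$ to the last deadline of $J_T$. Call them $W_1,\dots,W_K$. The first window is unchanged.

**Definition 5 (Balanced plan).** Let $z$ be safe. Among the plans that respect $z$ and complete $J_T$, the *balanced plan* $X$ lexicographically minimizes

$$\Big(\sum_jX_{j,K}^2,\ \sum_jX_{j,K-1}^2,\ \dots,\ \sum_jX_{j,1}^2\Big).$$

The windows are thus treated from last to first, each being made as light and as evenly shared as possible.

**Lemma 6.** *For integral $z$, the balanced plan can be computed in time polynomial in $n$ and $\log(MD)$.*

*Proof.* Fix the allocations of $W_K,W_{K-1},\dots$ in turn. Each step is a convex quadratic program that determines the allocation of one window uniquely. Such programs can be solved exactly in polynomial time (Kozlov et al., 1980). It remains to bound the denominators.

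Suppose that, when $W_k$ is treated, all remaining data are multiples of $\gamma$. Let $x$ be the optimal allocation in $W_k$, and let $B=\{j:x_j\ge\theta\}$ for some $\theta>0$. We claim that $x(B)$ is the least amount that $B$ can receive in $W_k$.

Otherwise, decompose the difference from a flow giving $B$ less into simple residual cycles. One cycle lowers $x(B)$. It passes through $W_k$ once, so it lowers one coordinate in $B$ and raises at most one coordinate, which lies outside $B$. A small step along it lowers $\sum_jx_j^2$, a contradiction.

By flow integrality, $x(B)$ is a multiple of $\gamma$. Subtracting consecutive level sets shows that every $x_j$ is a multiple of $\gamma/n!$. All denominators therefore divide $(n!)^K$, where $K\le2n+h$. ∎

**Lemma 7 (Exponential decay).** *Let $z$ be safe, let $X$ be its balanced plan, and let $j_0$ be active. Some feasible schedule $Y$ of $J$ respects $z$ and satisfies*

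$$Y_{j_0,1}\ge X_{j_0,1}-2D\sqrt M\,2^{-h/2}.$$

*Proof.* Choose $Y$ to maximize $Y_{j_0,1}$, and suppose that $\xi=X_{j_0,1}-Y_{j_0,1}>0$. Raise $z_{j_0}$ to $Y_{j_0,1}$. The plan $X$ is still balanced, and any small further increase gives an unsafe commitment. Apply Lemma 1 with $\Gamma=J$ and a horizon beyond all deadlines, obtaining a set $A$ with $j_0\notin A$.

Below, $i$ and $k$ index windows within $[0,T)$. Write $X(B,i)=\sum_{j\in B}X_{j,i}$, and similarly for $Y$. Call $W_i$, $i\ge2$, *crowded* if at least $M$ jobs of $A$ are alive in it. In a crowded window, $Y$ gives the whole capacity to $A$. In any other window with $i\ge2$, it gives $l_i$ to every alive job of $A$.

Let $G_k$ be the residual graph of $X$ on the jobs and the windows $W_1,\dots,W_k$. For $j$ alive in $W_i$, it has an edge $j\to W_i$ if $X_{j,i}<l_i$. It has an edge $W_i\to j$ if $X_{j,i}$ exceeds its lower bound, which is $z_j$ for $i=1$ and zero otherwise. Define

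$$U_k=\{j\in A: j\text{ reaches }W_1\text{ in }G_k\},\qquad V_k=\{j\notin A: W_1\text{ reaches }j\text{ in }G_k\}.$$

These sets increase with $k$, and $j_0\in V_1$. Put $e_j(k)=\sum_{i\le k}(Y_{j,i}-X_{j,i})$. A job with $e_j(k)\ne0$ is alive at the end of $W_k$.

*Step 1: an exchange inequality.* If $a\in U_{k-1}$ and $b\in V_{k-1}$ are alive in $W_k$, then

$$X_{a,k}\le X_{b,k}\qquad\text{and}\qquad Y_{a,k}\ge Y_{b,k}.\tag{7}$$

The second inequality follows from the description of $Y$. For the first, $G_{k-1}$ contains a path from $a$ to $b$. A small flow along it gives $a$ more work, and $b$ less work, before $W_k$. If $X_{a,k}>X_{b,k}$, we could compensate in $W_k$ and lower its sum of squares without changing later windows.

*Step 2: accumulated differences.* Set $\omega_1=\xi$. For $i\ge2$, define $\omega_i$ as follows.

- If $W_i$ is crowded and $X(U_{i-1},i)>0$, let $\omega_i=X(V_{i-1},i)$.
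- If $W_i$ is not crowded and some alive $b\in V_{i-1}$ has $X_{b,i}<l_i$, let $\omega_i$ be the sum of $l_i-X_{a,i}$ over the alive jobs $a\in U_{i-1}$.
- Otherwise, let $\omega_i=0$.

Lemma 1(b) and (c) give $Y(A,i)-X(A,i)\ge\omega_i$ in every case. With $\Omega_k=\sum_{i\le k}\omega_i$, we claim that

$$\sum_{j\in U_k}e_j(k)\ge\Omega_k\qquad\text{and}\qquad-\sum_{j\in V_k}e_j(k)\ge\Omega_k.\tag{8}$$

We show that each $W_i$ with $i\le k$ contributes at least $\omega_i$ to each left side.

Consider the first inequality. If $W_i$ reaches $W_1$ in $G_k$, which includes $i=1$, every alive job of $A\setminus U_k$ has $X_{j,i}=l_i$. The contribution is then at least $Y(A,i)-X(A,i)\ge\omega_i$. Otherwise $X(U_k,i)=0$, and the contribution is $Y(U_k,i)$. In that case, either $W_i$ is crowded and $\omega_i=0$, or $Y$ gives $l_i$ to every alive job of $U_k$. The first inequality follows.

In particular, some $a\in U_k$ has $e_a(k)>0$, so $X$ executes part of $a$ after $W_k$. Every window reachable from $W_1$ in $G_k$ is therefore filled by $X$. Otherwise, a residual path from $a$ to that window would let us remove some of this later work, contradicting balance.

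Now consider the second inequality. If $W_1$ reaches $W_i$, every job outside $A\cup V_k$ is at its lower bound in $W_i$, and hence has $X_{j,i}\le Y_{j,i}$. Since $X$ fills $W_i$, the contribution is at least

$$X(J\setminus A,i)-Y(J\setminus A,i)\ge Y(A,i)-X(A,i)\ge\omega_i .$$

Otherwise, $X$ gives $l_i$ to every alive job of $V_k$. If $W_i$ is crowded, the contribution is $X(V_k,i)\ge\omega_i$. If it is not crowded, the contribution is nonnegative and $\omega_i=0$. This proves (8).

*Step 3: doubling.* Let

$$E_k=\max_{j\in U_k}e_j(k)+\max_{j\in V_k}(-e_j(k)).$$

Both maxima are positive by (8), so the jobs attaining them are alive in the next window. By (7), $E_k$ is nondecreasing. Also by (8), each of $U_k$ and $V_k$ has at least $\Omega_k/E_k$ jobs alive in the next window.

Let $W_k$ and $W_{k'}$ end at consecutive multiples of $D$. Let $a\in U_k$ and $b\in V_k$ attain the maxima in $E_k$. Their differences are zero at the end of $W_{k'}$.

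The difference of $a$ can fall only in crowded windows $W_i$, by at most $X_{a,i}$. When it falls, (7) gives

$$\omega_i\ge X_{a,i}\,\Omega_{i-1}/E_{i-1}\ge X_{a,i}\,\Omega_k/E_{k'}.$$

The difference of $b$ can rise only in windows that are not crowded, by at most $l_i-X_{b,i}$. When it rises, (7) similarly gives $\omega_i\ge(l_i-X_{b,i})\,\Omega_k/E_{k'}$. Summing over $k<i\le k'$, we obtain $\Omega_{k'}-\Omega_k\ge E_k\Omega_k/E_{k'}$. Hence

$$\Omega_{k'}E_{k'}\ge\Omega_kE_{k'}+\Omega_kE_k\ge2\,\Omega_kE_k .$$

Initially $\Omega_1E_1\ge\xi^2$, and this product doubles $h-1$ times between times $D$ and $T$. As in (5), inequality (8) gives $\Omega_k\le MD$. Also $E_k\le2D$. Therefore $2^{h-1}\xi^2\le2MD^2$, as required. ∎

Let $n_0$ be the number of unfinished active jobs. Each needs at least one unit of work by time $D$, so $n_0\le MD$.

**Algorithm 2: fn-BAL (flow network with balancing)**

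1. Set $z=0$.
2. While $R=\min\{Ml_1,\bar z(J)\}-z(J)$ is positive:
   - compute the balanced plan $X$ for $z$;
   - choose $j$ maximizing $X_{j,1}-z_j$;
   - increase $z_j$ by $\lceil R/(2n_0)\rceil$.
3. Execute $z$ in $W_1$.

**Theorem 3.** *On the discrete-time model, fn-BAL is optimal with lookahead $\lceil4\log(2MD)\rceil D$. Its time per boundary is polynomial in $n$ and $\log(MD)$.*

*Proof.* We show that $z$ remains a safe integral commitment. The balanced plan executes $\min\{Ml_1,\bar z(J)\}$ in $W_1$, since otherwise later work could be moved there. Thus the chosen job has $X_{j,1}-z_j\ge R/n_0$.

As $2^h\ge(2MD)^4$, the error in Lemma 7 is at most $1/(2MD)\le R/(2n_0)$. The maximum of $Y_{j,1}$ over feasible schedules of $J$ respecting $z$ is therefore at least $z_j+R/(2n_0)$. This maximum is an integer by flow integrality, so the increase is safe.

Each iteration multiplies the integer $R\le MD$ by at most $1-1/(2n_0)$. After $O(n_0\log(MD))$ iterations, $z$ is full. Lemma 6 bounds the cost of each iteration. ∎

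**Corollary 1.** *Consider $N$ periodic tasks with integer offsets, execution times, periods $P_i$ and relative deadlines $D_i\le P_i$. Let $D=\max_iD_i$. If the tasks are feasible on $M$ identical processors, fn-BAL meets all their deadlines and switches only at integer times. Its time per boundary and its memory are polynomial in the binary input length and $\lceil D/\min_iP_i\rceil$.*

*Proof.* The jobs within the horizon can be generated from the task parameters and the current phases. Their number is at most $\sum_i(1+\lceil hD/P_i\rceil)$. Apply Theorem 3. ∎

## 3 Lower Bounds

Both lower bounds come from one construction, which chains together gadgets like that of Table 1. It has $h\ge1$ stages. Set $a_0=0$ and $b_0=g_0=n_1=1$. Choose positive integers $a_i,b_i,g_i,n_{i+1}$ for $1\le i\le h$, and write $\gamma_i=a_{i-1}+b_{i-1}+a_i$. For $1\le i\le h$, we require

$$(n_{i+1}-n_i)\,a_i\ge(n_i+g_{i-1})\,b_{i-1},\qquad b_i\ge\gamma_i,\qquad g_ib_i\ge n_i\gamma_i,\tag{9}$$

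$$n_i+g_{i-1}\le M,\qquad n_{i+1}\le M,\qquad g_i\le M.\tag{10}$$

**Lemma 8.** *If (9) and (10) hold and $F>0$, no scheduler with lookahead $hF$ is optimal for $D=F+2b_h$. If $F$ is an integer, this is witnessed by job sets with integer parameters.*

*Proof.* Divide time into consecutive intervals

$$\alpha_0,\ \beta_0,\ \Phi_1,\ \alpha_1,\ \beta_1,\ \dots,\ \Phi_h,\ \alpha_h,\ \beta_h,$$

where $\alpha_i$, $\beta_i$ and $\Phi_i$ have lengths $a_i$, $b_i$ and $F$. A *filler* is a job whose execution time equals its relative deadline. Use fillers to leave no free processor in $\Phi_i$, exactly $n_{i+1}$ in $\alpha_i$, and exactly $n_{i+1}+g_i$ in $\beta_i$ for $i<h$. All processors are free in $\beta_h$.

For $1\le i\le h$, add two groups of jobs.

- $S_i$ has $n_i$ jobs of length $\gamma_i$, alive from the start of $\alpha_{i-1}$ to the end of $\beta_i$.
- $B_i$ has $(n_i+g_{i-1})b_{i-1}$ unit jobs, alive from the start of $\beta_{i-1}$ to the end of $\alpha_i$.

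The sequence $b_i$ is increasing and $\gamma_i\le b_i$, so all relative deadlines are at most $F+2b_h$. Form two job sets by adding fillers that occupy all the free capacity of $\alpha_h$ in the first, and of $\beta_h$ in the second.

*Forced executions.* Call $\alpha_i$ or $\beta_i$ *taken* if jobs outside $S_i\cup B_i$ use all its capacity.

- If $\alpha_i$ is taken, then $B_i$ is forced to fill $\beta_{i-1}$, which is therefore taken.
- If $\beta_i$ is taken, then $S_i$ is forced to run throughout $\alpha_{i-1}$, $\beta_{i-1}$ and $\alpha_i$. Hence $\alpha_{i-1}$ is taken.

At each stage, one job set therefore forces $B_i$ and the other forces $S_i$. At stage 1, one requires $B_1$ to fill $\beta_0$, while the other requires $S_1$ to run throughout $\beta_0$. These requirements are incompatible.

*Feasibility.* Run the forced groups as described. If $B_i$ is forced, place $S_i$ on $g_i$ processors in $\beta_i$. The only other group running there is $S_{i+1}$, when $i<h$. If $S_i$ is forced, place $B_i$ beside it on the remaining $n_{i+1}-n_i$ processors of $\alpha_i$. In this case $S_{i+1}$, if it exists, is not forced and does not use $\alpha_i$. Both placements are possible by (9) and the wrap-around rule.

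*Indistinguishability.* The two job sets differ only in jobs released at least $hF$ after the end of $\beta_0$. A scheduler with lookahead $hF$ therefore treats them identically during $\beta_0$, and fails on one of them. ∎

The same proof shows that a randomized scheduler fails with probability at least $1/2$ on one of the two sets.

**Theorem 4.** *On the continuous-time model, no scheduler with lookahead $L<(M-1)D$ is optimal.*

*Proof.* Take $h=M-1$, $n_i=i$, $g_i=1$, $a_i=(i+1)b_{i-1}$ and $b_i=i\gamma_i$. Then (9) and (10) hold. Scale the job sets of Lemma 8 by $D/(F+2b_h)$. This shows that lookahead $(M-1)DF/(F+2b_h)$ is insufficient, and this value exceeds $L$ for large $F$. ∎

**Theorem 5.** *On the discrete-time model with $M\ge2$ and $D\ge7$, every optimal scheduler has lookahead $\Omega(D\Lambda)$, with an absolute constant.*

*Proof.* Let $\varepsilon>0$ be a sufficiently small absolute constant, and put $h=\lfloor\varepsilon\Lambda\rfloor$. If $h=0$, then $\Lambda<1/\varepsilon$. Table 1, with fillers on any additional processors, gives the sufficient bound $D-6\ge D/7$. Assume now that $h\ge1$, so $\nu\ge\mu\ge1/\varepsilon$.

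Put $\rho=\log\nu/\log\mu$, $q=\lceil\rho^2\rceil$ and $\varphi(x)=x+\lceil x/q\rceil$. Let $\kappa_0=1$ and $\kappa_{i+1}=\varphi(\kappa_i)$. We first show that

$$(4q)^h\le\nu/4\qquad\text{and}\qquad\kappa_{2h}\le\mu/4.\tag{11}$$

Since $\log(4q)\le4\log(1+\rho)$, we have $(4q)^h\le\nu^{4\varepsilon}\le\nu/4$.

If $q\ge2h$, then $\kappa_{2h}=2h+1\le3\varepsilon\mu\le\mu/4$. Otherwise, $\rho^2<2h\le2\varepsilon\rho\log\mu$. It follows that $h\le\varepsilon\log^2\mu$ and $h/q\le\varepsilon\log\mu$. From $\varphi(x)+q\le(x+q)(1+1/q)$, we obtain

$$\kappa_{2h}\le2q\exp(2h/q)\le4\varepsilon\mu^{3\varepsilon}\log^2\mu\le\mu/4 .$$

This proves (11).

Now take $g_i=n_i$ and $b_i=\gamma_i$ for $i\ge1$. The last two conditions of (9) hold. For increasing $n_i$, the first follows from $(n_{i+1}-n_i)a_i\ge2n_ib_{i-1}$. We satisfy this in one of two ways.

- If $M\le D$, take $n_{i+1}=\varphi(n_i)$ and $a_i=2qb_{i-1}$. Then $n_{h+1}=\kappa_h$. Since $a_{i-1}\le b_{i-1}$, we have $b_i\le4qb_{i-1}$, so $b_h\le(4q)^h$.
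- If $M>D$, take $n_{i+1}=4qn_i$ and $a_i=\lceil b_{i-1}/q\rceil$. Then $n_{h+1}=(4q)^h$. Since $a_{i-1}\le a_i$, we have $b_i\le\varphi(\varphi(b_{i-1}))$, so $b_h\le\kappa_{2h}$.

In both cases, (11) gives $n_{h+1}\le M/4$ and $b_h\le D/4$. Thus (10) holds. Lemma 8 with $F=D-2b_h\ge D/2$ completes the proof. ∎

## 4 Discussion

We first consider extensibility. The second example of Section 1.1 shows that arbitrary affinities destroy every finite bound. Different processor speeds do not.

**Corollary 2.** *On the continuous-time model, lookahead $(M-1)D$ suffices for optimal scheduling on $M$ uniform processors.*

*Proof.* Normalize the speeds to $1=\sigma_1\ge\dots\ge\sigma_M>0$. Given amounts of work can be executed in an interval of length $l$ if and only if, for every $k$, any $k$ of them sum to at most $l(\sigma_1+\dots+\sigma_{\min\{k,M\}})$ (Gonzalez & Sahni, 1978).

Construct an instance on $M$ identical processors as follows. In each interval $[x,y)$ between consecutive boundaries in which a job is alive, add a filler on $[x+\sigma_i(y-x),y)$ for each $\sigma_i<1$. By max-flow min-cut, the amounts that fit beside these fillers satisfy exactly the preceding condition. The two instances therefore have the same feasible allocations to these intervals.

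A filler's deadline is at most that of an original job released by time $x$. Thus fillers do not change the horizon, and its absolute position is constant during $[x,y)$. The horizon is an original boundary, so all earlier fillers are determined by the jobs known at $x$. At time $x$, simulate fn-LA up to $y$, and execute the resulting amounts on the uniform processors. ∎

The lower bounds concern schedulers that must handle every feasible job set. A restricted class may need less lookahead. In particular, we do not determine the threshold for sporadic task systems that are feasible under all legal arrival patterns. Our upper bounds apply to such systems when deadlines are constrained and arrivals are announced in advance.

Regarding complexity, Corollary 1 schedules a feasible system but does not test feasibility, which is coNP-hard (see Bonifaci et al., 2012). EDF has the same role on one processor. Two questions remain open: whether the least lookahead can be attained in time polynomial in $M$, and whether the dependence on $D/\min_iP_i$ in Corollary 1 is necessary. We have not evaluated the run-time overheads experimentally.

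## 5 Related work

The network used here is due to Horn (1974), and Lawler and Martel (1981) treated periodic tasks over a hyper-period. Bonifaci and Marchetti-Spaccamela (2012) used flow integrality to show that discrete and continuous schedules are equally powerful for offline feasibility. Cucu and Goossens (2008) obtained exact tests for particular priority schedulers from the eventual periodicity of their schedules.

The closest work is that of Cho and Easwaran (2018). We take from it the scheme of rebuilding a short network at each boundary and executing only its first window. Our horizon iterates their active job area. Their optimality proof relies on the implicit-deadline structure, as do those of Pfair (Baruah et al., 1996) and RUN (Regnier et al., 2011).

Dertouzos and Mok (1989) and Hong and Leung (1992) proved that optimal online multiprocessor scheduling is impossible. Our lower bounds extend their argument of two incompatible continuations. Fisher et al. (2010) proved the impossibility for sporadic task systems. One response has been to add speed or processors (Phillips et al., 2002), whereas we add only information. Sahni and Cho (1979) used knowledge of the next release time for jobs with a common deadline. Böhm et al. (2016) studied the effect of lookahead on competitive ratios in packet scheduling.

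Minimizing a sum of squares to balance a flow is classical (Megiddo, 1974; Fujishige, 1980), and the level-set argument in Lemma 6 comes from that theory. The reduction in Corollary 2 restates the speed-layer network of Federgruen and Groenevelt (1986).

## 6 Conclusion

We determined how much of the future an optimal scheduler needs for independent preemptive jobs with relative deadlines at most $D$ on $M$ identical processors. The answer is exactly $(M-1)D$ in continuous time. It is $\Theta(D\Lambda)$ in discrete time, for $M\ge2$ and $D\ge7$. A flow network over a bounded horizon can therefore schedule every job set that the offline network can. For feasible constrained-deadline periodic tasks with integer parameters, this gives an optimal scheduler whose cost per decision is pseudo-polynomial and independent of the hyper-period.

## References

Baruah, S. K., Cohen, N. K., Plaxton, C. G., & Varvel, D. A. 1996. Proportionate progress: A notion of fairness in resource allocation. *Algorithmica*, 15(6).

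Böhm, M., Chrobak, M., Jeż, Ł., Li, F., Sgall, J., & Veselý, P. 2016. Online packet scheduling with bounded delay and lookahead. arXiv:1606.09395.

Bonifaci, V., Chan, H.-L., Marchetti-Spaccamela, A., & Megow, N. 2012. Algorithms and complexity for periodic real-time scheduling. *ACM Transactions on Algorithms*, 9(1).

Bonifaci, V., & Marchetti-Spaccamela, A. 2012. Feasibility analysis of sporadic real-time multiprocessor task systems. *Algorithmica*, 63(4).

Cho, H., & Easwaran, A. 2018. Flow network models for online scheduling real-time tasks on multiprocessors. arXiv:1810.08342.

Cucu, L., & Goossens, J. 2008. Exact feasibility tests for real-time scheduling of periodic tasks upon multiprocessor platforms. arXiv:0801.4292.

Dertouzos, M. L. 1974. Control robotics: The procedural control of physical processes. *Proceedings of the IFIP Congress*.

Dertouzos, M. L., & Mok, A. K. 1989. Multiprocessor on-line scheduling of hard-real-time tasks. *IEEE Transactions on Software Engineering*, 15(12).

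Federgruen, A., & Groenevelt, H. 1986. Preemptive scheduling of uniform machines by ordinary network flow techniques. *Management Science*, 32(3).

Fisher, N., Goossens, J., & Baruah, S. 2010. Optimal online multiprocessor scheduling of sporadic real-time tasks is impossible. *Real-Time Systems*, 45(1–2).

Fujishige, S. 1980. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2).

Gonzalez, T., & Sahni, S. 1978. Preemptive scheduling of uniform processor systems. *Journal of the ACM*, 25(1).

Hong, K. S., & Leung, J. Y.-T. 1992. On-line scheduling of real-time tasks. *IEEE Transactions on Computers*, 41(10).

Horn, W. A. 1974. Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, 21(1).

Kozlov, M. K., Tarasov, S. P., & Khachiyan, L. G. 1980. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5).

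Lawler, E. L., & Martel, C. U. 1981. Scheduling periodically occurring tasks on multiple processors. *Information Processing Letters*, 12(1).

McNaughton, R. 1959. Scheduling with deadlines and loss functions. *Management Science*, 6(1).

Megiddo, N. 1974. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming*, 7.

Phillips, C. A., Stein, C., Torng, E., & Wein, J. 2002. Optimal time-critical scheduling via resource augmentation. *Algorithmica*, 32(2).

Regnier, P., Lima, G., Massa, E., Levin, G., & Brandt, S. 2011. RUN: Optimal multiprocessor real-time scheduling via reduction to uniprocessor. *Proceedings of the IEEE Real-Time Systems Symposium*.

Sahni, S., & Cho, Y. 1979. Nearly on line scheduling of a uniform processor system with release times. *SIAM Journal on Computing*, 8(2).
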